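\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ub}{\overline{\mathbf{u}}}
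\newcommand{\pb}{\overline{p}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\nc}{n_{\mathrm{c}}}

\title{Universality in minimum compliance design of plane frames,\\ and finite termination of the moment-sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-compliance frames can be computed by general methods of polynomial optimization. We prove a converse: arbitrary bounded systems of weak polynomial inequalities can be solved by optimizing a frame. Every nonempty compact semi-algebraic set is, up to scaling and translation, a homeomorphic coordinate projection of the set of globally optimal designs of a plane Euler--Bernoulli frame. One material, moments of inertia $I=a^2$, one fixed load case and the volume constraint suffice. The frames use sliding supports and rotational restraints, and their elements may cross and overlap. Deciding whether a given compliance is attainable is complete for the existential theory of the reals, and optimal areas can generate any real number field. We also settle whether uniqueness of the minimizer makes the moment-sum-of-squares hierarchy terminate. It does not: for a three-element frame, no relaxation is exact. In contrast, for every ground structure with one fixed load case and no design-independent stiffness, the hierarchy terminates for almost all element weights in the resource constraint, even if the optimal stiffness matrix is singular.
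\end{abstract}

\noindent\textbf{Keywords} discrete topology optimization, frame structures, universality, existential theory of the reals, polynomial optimization, finite convergence

\section{Introduction}

The theory of optimal trusses goes back to \citet{Michell_1904}, who certified optimality by a virtual displacement that strains all bars equally. On a finite ground structure \citep{Dorn_1964}, this argument becomes linear programming duality. The stiffest trusses of a given volume under one load case therefore form a polytope and can be found efficiently \citep{BenTal_2001}.

Frames behave differently, because their bending stiffness grows faster than linearly with the cross-section area. \citet{Tyburec_2020} wrote the frame problem with a polynomial matrix inequality and solved it globally by the moment-sum-of-squares hierarchy of \citet{Henrion_2006}. The method was later extended to weight minimization \citep{Tyburec_2022} and free vibrations \citep{Tyburec_2024}, and accelerated by exploiting sparsity \citep{Handa_2025a,Handa_2025b}. These works embed frames into polynomial optimization. They leave open how large a part of it frames occupy. Structural design with discrete member sizes is NP-hard \citep{Yates_1982}, but we know of no published hardness result for the continuous minimum-compliance frame problem.

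In other fields, such questions have been answered by universality theorems, which state that a special problem can reproduce any semi-algebraic set. Examples are planar linkages \citep{Kempe_1876,Kapovich_2002}, point configurations \citep{Mnev_1988} and art galleries \citep{Abrahamsen_2018}.

\subsection{Motivation}

There are good reasons to expect frames to be special. The stiffness matrix is separable, monotone and convex in the areas, and the feasible set is a simplex. Moreover, every example of \citet{Tyburec_2020} has at most three global minimizers and is solved by a relaxation of low order. Those authors suggested that the hierarchy might always terminate when the minimizer is unique.

The usual route to universality is also unavailable. A linkage satisfies a polynomial equation because its bars have prescribed lengths. The frame problem has no local constraints of this kind, such as bounds on stresses or displacements. A curved set of minimizers can arise only if a continuum of designs has \emph{exactly} the same compliance, and no other distribution of the material does better.

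\subsection{Aims and novelty}

We show that plane frames with $I=a^2$ under one load case are nevertheless universal, provided that sliding supports, rotational restraints and overlapping elements are admitted. Theorem~\ref{th:main} realizes every nonempty compact semi-algebraic set as a set of optimal designs, and even prescribes how this set changes with the volume. Theorem~\ref{th:etr} determines the computational complexity of the problem.

The main new ingredient is a cell of six elements whose optimal states form an exact arc, along which the end force of one beam traces a hyperbola. Its energy identity is a mechanical analogue of the constant-resistance circuits of \citet{Zobel_1928}. We couple the cells by uniformly strained members, following Michell's argument. Building multiplication from inversion on a short interval follows \citet{Abrahamsen_2018}.

We then answer the termination question. Theorem~\ref{th:never} gives a frame with a unique minimizer and no exact relaxation. Theorem~\ref{th:generic} shows that, for one fixed load case, such behavior disappears for almost all element weights. The general finite convergence theorem for matrix inequalities \citep{Huang_2024} does not give this result. Its nondegeneracy condition fails whenever a freely rotating joint loses all its elements, because a diagonal entry of the stiffness matrix then vanishes to second order.

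Section~\ref{sec:problem} states the problem and the hierarchy. Section~\ref{sec:method} proves universality, Section~\ref{sec:termination} treats termination, and Section~\ref{sec:conclusions} lists what remains open.

\section{Frame problem and moment-sum-of-squares hierarchy}\label{sec:problem}

By a \emph{frame} we mean finitely many nodes in the plane, joined rigidly by $n_{\mathrm e}$ Euler--Bernoulli elements and subjected to one design-independent nodal load $\bff\neq\mathbf 0$. Element $i$ has length $\ell_i$, area $a_i\ge0$, Young modulus $1$ and moment of inertia $a_i^2$. Elements interact only through their end nodes, so they may cross or overlap. The translation of a node is free, fixed, or confined to a line, in which case we call the node a \emph{slider}. Its rotation is free or restrained. As usual, the stiffness matrix $\bK(\ba)$ must be positive definite for $\ba>\mathbf 0$. We study
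\begin{equation}\label{eq:problem}
c^*=\min\{C(\ba):\ \ba\ge\mathbf 0,\ \bm\ell\T\ba\le\Vb\},\qquad
C(\ba)=\sup_{\bu}\,\{2\bff\T\bu-\bu\T\bK(\ba)\bu\}.
\end{equation}
The compliance $C$ is lower semicontinuous and semi-algebraic. Hence the set $\mathcal A^*$ of global minimizers is nonempty, compact and semi-algebraic.

Let $\overline c$ be the compliance of the uniform design of volume $\Vb$, and let $\overline a_i=\Vb/\ell_i$. Up to an affine change of variables, the formulation of \citet{Tyburec_2020} minimizes $c$ subject to
\begin{subequations}\label{eq:pmi}
\begin{gather}
\bG(\ba,c)=\begin{pmatrix}c&-\bff\T\\-\bff&\bK(\ba)\end{pmatrix}\succeq0,\\
\Vb-\bm\ell\T\ba\ge0,\quad \overline c-c\ge0,\quad c(\overline c-c)\ge0,\quad a_i(\overline a_i-a_i)\ge0\ \ \forall i.\label{eq:scalar}
\end{gather}
\end{subequations}
The associated \emph{quadratic module} $\mathcal M$ consists of finite sums of terms $q^2$, $q^2g$ and $\mathbf q\T\bG\mathbf q$. Here $g$ is a left-hand side in \eqref{eq:scalar}, and $q$, $\mathbf q$ are polynomial in $(\ba,c)$.

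The relaxation of order $r$ minimizes $\mathcal L(c)$ over linear functionals $\mathcal L$ that satisfy $\mathcal L(1)=1$ and are non-negative on all such terms of degree at most $2r$. Its values satisfy $c^{(r)}\uparrow c^*$ \citep{Henrion_2006}, and we call it \emph{exact} if $c^{(r)}=c^*$. The first-order moments $\mathcal L(\ba)$ of a solution form a design, whose \emph{optimality gap} is $C(\mathcal L(\ba))-c^{(r)}$.

\section{Methodology}\label{sec:method}

Throughout the construction, all nodal rotations are restrained. Remark~\ref{rem:rotations} releases most of them afterwards.

\subsection{Energy excess}

Orient element $i$, let $\bd_i$ be its unit direction and $\bn_i$ a unit normal, and let $\bm\delta_i(\bu)$ be the translation of its head minus that of its tail. Then
\[
\bu\T\bK(\ba)\bu=\sum_i\bm\delta_i(\bu)\T\bD_i\bm\delta_i(\bu),\qquad
\bD_i=\frac{a_i}{\ell_i}\bd_i\bd_i\T+\frac{12a_i^2}{\ell_i^3}\bn_i\bn_i\T .
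\]
A \emph{state} assigns to each element an area $a_i\ge0$ and a force $\bF_i=N_i\bd_i+T_i\bn_i$, with $\bF_i=\mathbf 0$ if $a_i=0$. It is \emph{in equilibrium} if $\sum_i\bF_i\cdot\bm\delta_i(\bu)=\bff\T\bu$ for all $\bu$ allowed by the supports.

We will choose one such displacement $\ub$ as a reference. The \emph{excess} of an element is
\begin{equation}\label{eq:excess}
\Ex_i=\bF_i\T\bD_i^{-1}\bF_i+\ell_ia_i-2\bF_i\cdot\bm\delta_i(\ub),
\end{equation}
with $\Ex_i=0$ if $a_i=0$. The principle of minimum complementary energy gives
\begin{equation}\label{eq:principle}
C(\ba)+\bm\ell\T\ba=2\bff\T\ub+\min\sum_i\Ex_i .
\end{equation}
The minimum is over equilibrium states with areas $\ba$, and is $+\infty$ if there are none. If $\bK(\ba)\bu=\bff$, it is attained by the forces $\bF_i=\bD_i\bm\delta_i(\bu)$.

\subsection{A beam whose force traces a hyperbola}

Fix a unit vector $\be$, numbers $k>0$ and $\pb$, and an angle $\varphi\in(0,\pi)$ with $\varphi\ne\pi/2$. Put
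\begin{equation}\label{eq:tuning}
\ell=\frac{48k\sin^2\varphi}{\cos^4\varphi},\qquad
\tau=\frac{2\ell}{\cos\varphi},\qquad
\alpha=\frac{2k\ell}{\cos^2\varphi}.
\end{equation}
A \emph{tuned beam} is an element of length $\ell$ running from a node $P$ with free translation, its \emph{terminal}, to a slider $Q$ that moves along $\be=\bd\cos\varphi+\bn\sin\varphi$. The slider carries the load $k\pb\,\be$. We set $\ub(Q)=\pb\,\be$ and define $\ub(P)$ by $\bm\delta(\ub)=\ell\bd-\tau\be$. A state of the beam is described by coordinates $(z,g,h)$, where
\begin{equation}\label{eq:coordinates}
a=\alpha z,\qquad N\cos\varphi=k\tau(g-2h),\qquad T\sin\varphi=k\tau(h-g).
\end{equation}
In particular, $\bF\cdot\be=-k\tau h$.

\begin{lemma}\label{lem:beam}
The excess of a tuned beam equals $k\tau^2(\psi-h^2)$, where $\psi=0$ for $z=0$ and otherwise
\begin{equation}\label{eq:psi}
\psi=\frac{(g-z)^2}{2z}+\Bigl(\frac{g-h}{z}-h\Bigr)^2 .
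\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\psi=0$ if and only if $g=z$ and $h=z/(1+z)$. In this case, $\bF=\bD(\bm\delta(\ub)+\tau h\be)$.
\item[(ii)] If $|g|,|h|\le\zeta$ with $0<\zeta\le1$, then $\Delta=(1+g)(1-h)-1$ satisfies $\Delta^2\le9\zeta\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z=0$, then $g=h=0$ and all claims are trivial. Let $z>0$. From \eqref{eq:tuning} and \eqref{eq:coordinates},
\[
\frac a\ell=\frac{2kz}{\cos^2\varphi},\qquad
\frac{12a^2}{\ell^3}=\frac{kz^2}{\sin^2\varphi},\qquad
\ell a=\frac{k\tau^2z}{2},\qquad
\bF\cdot\bm\delta(\ub)=\frac{k\tau^2g}{2}.
\]
Therefore
\[
\frac{\Ex}{k\tau^2}=\frac{(g-2h)^2}{2z}+\frac{(g-h)^2}{z^2}+\frac z2-g,
\]
and expanding \eqref{eq:psi} shows that this equals $\psi-h^2$.

The zeros of $\psi$ can be read from \eqref{eq:psi}. The vector $\bm\delta(\ub)+\tau h\be$ has components $\ell(2h-1)$ and $-\tau(1-h)\sin\varphi$ along $\bd$ and $\bn$. Multiplying it by $\bD$ gives a force with $N\cos\varphi=k\tau z(2h-1)$ and $T\sin\varphi=-k\tau z^2(1-h)$. For $g=z$ and $h=z/(1+z)$, this agrees with \eqref{eq:coordinates}, which proves (i).

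For (ii), write $\Delta=g-h-gh$ in two ways:
\[
\Delta=z\Bigl(\frac{g-h}z-h\Bigr)+h(z-g)=g\Bigl(\frac{g-h}z-h\Bigr)+\frac{g-h}{z}(z-g).
\]
The Cauchy--Schwarz inequality gives $\Delta^2\le(z^2+2zh^2)\psi$ and $\Delta^2\le(g^2+2(g-h)^2/z)\psi$. Use the first bound for $z\le\zeta$ and the second for $z\ge\zeta$.
\end{proof}

A spring of stiffness $k$ at the slider would cancel the term $-k\tau^2h^2$. Every area would then be equally good, with the force on the hyperbola $\Delta=0$. However, \eqref{eq:problem} contains no fixed springs, so we must build them from elements whose areas are also optimized.

\subsection{A cell with an arc of optimal states}

A \emph{pair} consists of two tuned beams and a \emph{tie}. The first beam has $k_1=1/24$ and a horizontal $\be_1$. The second has $k_2=1/48$ and a vertical $\be_2$. The tie is a horizontal element of unit length from $Q_1$ to $Q_2$. No other element will be attached to these sliders.

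Write the area of the tie as $\beta/24$, so that its axial and transverse stiffnesses are $k_1\beta$ and $k_2\beta^2$. Write its force as $-k_1p_1\be_1+k_2p_2\be_2$. Equilibrium of the sliders, which we assume from now on, reads
\begin{equation}\label{eq:slider}
p_i=\pb_i+\tau_ih_i .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $\rho=(p_1^2+p_2^2)^{1/2}$. The three excesses of a pair add up to
\[
\sum_{i=1}^2k_i\tau_i^2\psi_i+\frac{\chi}{24}+\Bigl(\frac1{24}-\sum_{i=1}^2k_i\pb_i^{\,2}\Bigr),
\]
where $\chi\ge-(\rho-1)^2$. If $\rho=1$, then $\chi=0$ exactly when $\beta=1$.
\end{lemma}

\begin{proof}
For $\beta>0$, the complementary energy and the volume of the tie add up to
\[
\frac1{24}\Bigl(\frac{p_1^2}{\beta}+\frac{p_2^2}{2\beta^2}+\beta\Bigr)=k_1p_1^2+k_2p_2^2+\frac{1+\chi}{24},
\qquad
\chi=\frac{p_2^2}{2}\Bigl(\frac1\beta-1\Bigr)^2+\frac{(\rho-\beta)^2}{\beta}-(\rho-1)^2 .
\]
For $\beta=0$, we have $\rho=0$ and take $\chi=-1$. The work term in \eqref{eq:excess} is $-2\sum_ik_ip_i\pb_i$. By \eqref{eq:slider}, $k_ip_i^2-2k_ip_i\pb_i=k_i\tau_i^2h_i^2-k_i\pb_i^{\,2}$. Adding the excesses from Lemma~\ref{lem:beam} cancels the terms in $h_i^2$.
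\end{proof}

Thus the tie acts as two fixed springs as long as $(p_1,p_2)$ stays on the unit circle. Leaving the circle can lower the excess, and we prevent this by letting two pairs constrain each other.

A \emph{cell} consists of two pairs, with beams numbered $1,2$ and $3,4$. Put
\[
(m_i)=\tfrac15(3,4,-3,-4),\qquad (p_i^\circ)=\tfrac15(4,3,4,3),\qquad (\tau_i^\circ)=(m_i-p_i^\circ)=\tfrac15(-1,1,-7,-7).
\]
Given $0<\zeta\le1/100$, choose angles $\varphi_i$ with rational sines and cosines such that
\begin{equation}\label{eq:angles}
1<\tau_i/\tau_i^\circ<1+\zeta/4 .
\end{equation}
This is possible because such angles are dense and $\tau=96k\sin^2\varphi/\cos^5\varphi$ takes every nonzero value. Set $\pb_i=m_i-\tau_i$. All data of the cell are then rational, and \eqref{eq:slider} becomes $m_i-p_i=\tau_i(1-h_i)$.

Consequently, the following are rational affine functions of the eight force coordinates $g_i,h_i$:
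\begin{gather*}
L_1=p_1-p_3,\qquad L_2=p_2-p_4,\qquad L_3=\sum_{i=1}^4\frac{1+g_i}{m_i\tau_i},\\
x=\frac{\tau_1^\circ}{\tau_1}(1+g_1)-1,\qquad \hat x=5p_1-3,\qquad v=\sum_{i=1}^4k_i\pb_i(p_i^\circ-p_i).
\end{gather*}
The \emph{cell constraints} are the linear conditions
\begin{equation}\label{eq:cell}
L_1=L_2=L_3=0,\qquad |g_i|,|h_i|\le\zeta/2\ \ \forall i,\qquad |x|\le\eta .
\end{equation}
Let $\nu\ge0$ be the largest amount by which one of them is violated. Let $\Ex_{\mathrm{cell}}$ be the sum of the six excesses minus the constant $\Ex_0=\frac1{12}-\sum_{i=1}^4k_i\pb_i^{\,2}$.

\begin{proposition}\label{prop:cell}
The angles and positive rational constants $\zeta,\eta,\kappa,\mu$ can be fixed so that:
\begin{enumerate}
\item[(i)] $\Ex_{\mathrm{cell}}\ge-\kappa\nu^2$ in every state.
\item[(ii)] For each $x\in[-\eta,\eta]$, exactly one state with this value of $x$ has $\nu=0$ and $\Ex_{\mathrm{cell}}=0$. It depends continuously on $x$, has all $\psi_i=0$, and has $\beta=1$ in both ties.
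\item[(iii)] Along this arc of states, $\hat x=1/(1+x)$, and the area of beam $1$ is a strictly increasing rational affine function of $x$. Moreover, $v=v(x)$ satisfies $v(0)=0$ and $1/\mu\le v'(x)\le\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose first that all $|g_i|,|h_i|\le\zeta$. By \eqref{eq:angles}, $|p_i-p_i^\circ|\le2\zeta\le1/50$. On this fixed box, $|m_i-p_i|\ge9/50$, so
\[
\Theta(p_1,\dots,p_4)=\sum_{i=1}^4\frac1{m_i(m_i-p_i)}
\]
is Lipschitz there. Since $m_1^2+m_2^2=1$, we have
\begin{equation}\label{eq:circle}
\Theta(p,q,p,q)=\frac{2(1-p^2-q^2)}{(m_1^2-p^2)(m_2^2-q^2)},\qquad
L_3=\sum_{i=1}^4\frac{1+\Delta_i}{m_i(m_i-p_i)} .
\end{equation}
Compare $\Theta(p_1,\dots,p_4)$ with $L_3$, with $\Theta(p_1,p_2,p_1,p_2)$ and with $\Theta(p_3,p_4,p_3,p_4)$. The radii $\rho_1,\rho_2$ of the two pairs then satisfy
\begin{equation}\label{eq:radii}
\sum_{j=1}^2(\rho_j-1)^2\le\sum_{j=1}^2(\rho_j^2-1)^2\le\kappa_0\Bigl(\nu^2+\sum_{i=1}^4\Delta_i^2\Bigr),
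\end{equation}
where $\kappa_0$ does not depend on $\zeta$, $\eta$ or the angles.

Now fix a rational $\zeta\le\min\{1/100,\,1/(900\kappa_0)\}$, and then fix the angles. Because $k_i\tau_i^2\ge1/1200$, Lemmas~\ref{lem:beam}(ii) and~\ref{lem:pair} give
\begin{equation}\label{eq:local}
\Ex_{\mathrm{cell}}\ge\Bigl(\frac1{1200}-\frac{9\zeta\kappa_0}{24}\Bigr)\sum_i\psi_i-\frac{\kappa_0}{24}\nu^2
\ge\frac1{2400}\sum_i\psi_i-\frac{\kappa_0}{24}\nu^2 .
\end{equation}
If instead some $|g_i|$ or $|h_i|$ exceeds $\zeta$, then $\nu\ge\zeta/2$ and all $|h_i|\le2\nu$. Hence $(\rho_j-1)^2$ is at most a constant times $\nu^2$. Together with Lemma~\ref{lem:pair} and $\psi_i\ge0$, this completes (i).

Let $\nu=0$ and $\Ex_{\mathrm{cell}}=0$. Then \eqref{eq:local} gives $\psi_i=0$, and thus $\Delta_i=0$. By \eqref{eq:radii}, $\rho_1=\rho_2=1$, so Lemma~\ref{lem:pair} gives $\beta=1$ in both ties. Further, $\Delta_1=0$ means $(1+x)\hat x=1$. Since $p_2>0$, the state is determined by $x$:
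\[
p_1=p_3=\frac15\Bigl(3+\frac1{1+x}\Bigr),\quad p_2=p_4=\sqrt{1-p_1^2},\quad
z_i=g_i=\frac{\tau_i}{m_i-p_i}-1,\quad h_i=\frac{z_i}{1+z_i}.
\]
Conversely, at $x=0$ these formulas give $0<z_i<\zeta/4$. For small $\eta$ and $|x|\le\eta$, they therefore define a state, with $\nu=0$ by \eqref{eq:circle} and with $\Ex_{\mathrm{cell}}=0$. This proves (ii).

The area of beam $1$ is $\alpha_1(\tau_1(1+x)/\tau_1^\circ-1)$. Finally, $v(0)=0$, and $|\pb_i-p_i^\circ|\le1/100$ yields
\[
v'(0)=\frac{\pb_1+\pb_3}{120}-\frac{\pb_2+\pb_4}{180}>0 .
\]
Decreasing $\eta$ if necessary proves (iii).
\end{proof}

The cell is now fixed once and for all. Each of its pairs can be translated in the plane, with $\ub$ unchanged on its nodes, without affecting any of these statements.

\subsection{Linear constraints on the forces}

Take $\nc$ cells and collect their force coordinates in $\bm\xi\in\R^{8\nc}$. Let $\Pi$ be the set defined by all cell constraints and by any further linear equations and weak inequalities. As $\Pi$ lies in a known box, we can write it with $n_{\mathrm r}\ge2$ \emph{rows}, each confining a linear form of $\bm\xi$ to a nonempty compact interval.

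We first encode $\Pi$ in an auxiliary pin-jointed truss attached to the terminals. We call its bars \emph{links}. A link $XY$ with force density $\omega$ pulls $X$ with the force $\omega(Y-X)$ and $Y$ with the opposite force. The only loads on the truss are the forces of the tuned beams at the terminals, so its equilibrium equations have the form $\mathbf B\bm\omega=\mathbf R\bm\xi$.

\begin{lemma}\label{lem:truss}
One can place the pairs, construct such a truss, extend $\ub$ to it in accordance with its supports, and assign intervals $[\omega_l^-,\omega_l^+]$ to the links, so that:
\begin{enumerate}
\item[(i)] Every link $XY$ satisfies $\ub(Y)-\ub(X)=\sigma(Y-X)$ with a sign $\sigma=\pm1$.
\item[(ii)] $\mathbf B$ is invertible. We write $\bm\omega(\bm\xi)=\mathbf B^{-1}\mathbf R\bm\xi$.
\item[(iii)] Each row of $\Pi$ is a positive multiple of one of the conditions $\omega_l^-\le\omega_l(\bm\xi)\le\omega_l^+$. The remaining conditions hold on $\Pi$ and have $\omega_l^-<\omega_l^+$.
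\end{enumerate}
If the rows are rational, all data are rational and computable in polynomial time.
\end{lemma}

\begin{proof}
Let $O$ be a fixed node at the origin. A \emph{rail node} is $O$ or a horizontal slider $X$ on the positive horizontal axis. We set $\ub(X)=X$ and identify rail nodes with their abscissae. Each choice below excludes only polynomially many values, including those at which nodes would coincide.

\emph{Step 1: from the terminals to the rail.} For a terminal $P$, put $\bo=P-\ub(P)$. Translate the pairs so that each $\bo$ has a nonzero horizontal component and each point $P-\bo/2$ lies off the horizontal axis. Take a new rail node $X$ and a slider $Y=X+\bo/2$ that moves along $\ub(Y)=X-\bo/2$. The links $PY$ and $YX$ satisfy (i) with $\sigma=1$ and $\sigma=-1$, respectively.

For all but three positions of $X$, neither link is orthogonal to $\ub(Y)$. Equilibrium of $Y$ then makes the horizontal force on $X$ a nonzero multiple of the force density of $PY$. Do this twice for each terminal. The two vectors $Y-P=X-(P-\bo/2)$ are linearly independent. Hence the horizontal forces $H_j$ arriving at the new rail nodes $X_{j,0}$, $j=1,\dots,8\nc$, are an invertible linear image of $\bm\xi$.

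\emph{Step 2: splitting a force.} Let $X_1,X_2,X_3$ be distinct rail nodes, and let $\bm\theta\in\R^3$ satisfy $\sum_k\theta_k=0$ and $\sum_k\theta_kX_k\ne0$. Link the three nodes to a free node $Z$ off the axis, with abscissa $Z_1$ and $\ub(Z)=Z$. We call this a \emph{tripod}; its links satisfy (i).

The node $Z$ is in equilibrium exactly when the force densities are a multiple of $\bm\omega^\circ=(X_2-X_3,\,X_3-X_1,\,X_1-X_2)$. The horizontal forces on the feet are then the same multiple of $(Z_1\omega_k^\circ-X_k\omega_k^\circ)_k$. The vectors $\bm\omega^\circ$ and $(X_k\omega_k^\circ)_k$ form a basis of the plane of zero-sum vectors. Also, $\bm\theta$ is not a multiple of $\bm\omega^\circ$, since $\sum_k\omega_k^\circ X_k=0$. Thus we can choose $Z_1$ so that the possible horizontal forces are exactly the multiples of $\bm\theta$.

\emph{Step 3: forming the rows.} Write the linear form of row $i$ as $\sum_jA_{ij}H_j$, and scale the rows so that $\sum_i|A_{ij}|\le1/2$ for all $j$. Put $\gamma_{j,i}=1-\sum_{i'\le i}A_{i'j}\ge1/2$. For each row, add a rail node $Y_i$ and a link $Y_iO$. For each $j$, add rail nodes $X_{j,1},\dots,X_{j,n_{\mathrm r}-1}$ and set $X_{j,n_{\mathrm r}}=O$. On the feet $X_{j,i-1},X_{j,i},Y_i$, place a tripod with
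\[
\bm\theta=(-\gamma_{j,i-1},\ \gamma_{j,i},\ A_{ij}).
\]
If the $X_{j,i}$ are chosen successively, the condition of Step 2 excludes at most two positions for each.

The truss has as many links as degrees of freedom. Equilibrium of $X_{j,0},X_{j,1},\dots$ shows in turn that each tripod of chain $j$ exerts the forces $H_j\bm\theta$. Equilibrium of $Y_i$ then gives the link $Y_iO$ the force density $\sum_jA_{ij}H_j/Y_i$. All force densities are thus uniquely determined, which proves (ii). Give the link $Y_iO$ the interval of row $i$ divided by $Y_i$. Give every other link a nondegenerate interval containing the range of $\omega_l(\bm\xi)$ on the box $\|\bm\xi\|_\infty\le\zeta$. This proves (iii).
\end{proof}

\subsection{Assembling the frame}

Rigidly jointed elements could evade the truss equations by carrying shear. To suppress this, we replace each link by two long elements without changing its direction.

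Let $\Lambda\ge1$. For a link $XY$ with sign $\sigma$ and $\bb=Y-X$, add a node $Z=Y+\Lambda\bb$ with free translation and with $\ub(Z)=\ub(Y)+\sigma\Lambda\bb$. Replace the link by the frame elements $XZ$ and $YZ$, which we call \emph{wires}. Put $(\omega',\omega'')=(\omega^-,\omega^+)$ if $\sigma=1$, and $(\omega',\omega'')=(\omega^+,\omega^-)$ if $\sigma=-1$. Add the loads $\omega'\bb$ at $X$, $-\omega''\bb$ at $Y$ and $(\omega''-\omega')\bb$ at $Z$, discarding components taken by supports.

The node $Z$ is in equilibrium exactly when the two wire forces have the form
\begin{equation}\label{eq:wires}
\bF'=\bF-\omega'\bb,\qquad \bF''=\omega''\bb-\bF
\end{equation}
for some $\bF\in\R^2$. The wires and the added loads together then act on $X$ and $Y$ with the forces $\bF$ and $-\bF$. Each wire has $\bm\delta(\ub)=\sigma\ell\bd$, so its excess is
\begin{equation}\label{eq:wireexcess}
\Ex_i=\br_i\T\bD_i^{-1}\br_i,\qquad \br_i=\bF_i-\sigma a_i\bd_i ,
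\end{equation}
where $\br_i=\mathbf 0$ and $\Ex_i=0$ if $a_i=0$. Both residuals of a link vanish exactly when $\bF=\omega\bb$ with $\omega\in[\omega^-,\omega^+]$ and the areas are
\begin{equation}\label{eq:wireareas}
a'=\sigma(\omega-\omega')\|\bb\|,\qquad a''=\sigma(\omega''-\omega)\|\bb\| .
\end{equation}
The resulting frame is connected and contains the fixed node $O$. Hence $\bK(\ba)\succ0$ for $\ba>\mathbf 0$.

For $\bx\in[-\eta,\eta]^{\nc}$, put cell $j$ in the state of Proposition~\ref{prop:cell}(ii) with parameter $x_j$, and let $\bm\xi(\bx)$ be the force coordinates. Let $\mathcal X=\{\bx:\bm\xi(\bx)\in\Pi\}$. For $\bx\in\mathcal X$, formula \eqref{eq:wireareas} with $\bm\omega=\bm\omega(\bm\xi(\bx))$ completes the cell areas to a design $\ba(\bx)$, which is continuous in $\bx$. Define
\[
c_0=\bff\T\ub+\nc\sum_{i=1}^4k_i\pb_i(p_i^\circ-\pb_i),\qquad V_0=2\bff\T\ub+\nc\Ex_0-c_0 .
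\]
The number $V_0$ is affine in $\Lambda$, with slope $\sum_l(\omega_l^+-\omega_l^-)\|\bb_l\|^2>0$.

\begin{proposition}\label{prop:frame}
For all sufficiently large $\Lambda$, we have $V_0>0$, and the following holds for every $\Vb=V_0+\vartheta$ with $\vartheta\in[0,1]$. Each feasible design satisfies $C(\ba)\ge c_0-\vartheta$. The feasible designs attaining equality are exactly the $\ba(\bx)$ with $\bx\in\mathcal X$ and $\sum_jv(x_j)=\vartheta$. For rational rows, a suitable integer $\Lambda$ is computable in polynomial time.
\end{proposition}

\begin{proof}
Let $\bx\in\mathcal X$. The state just described is in equilibrium and has total excess $\nc\Ex_0$. Let $\bu$ agree with $\ub$, except that each cell slider is displaced by $p_i\be_i$. Then $\bF_i=\bD_i\bm\delta_i(\bu)$ for every element. For the tuned beams this is Lemma~\ref{lem:beam}(i) with \eqref{eq:slider}, for the ties it follows from $\beta=1$, and for the wires from $\br_i=\mathbf 0$. Thus $\bK(\ba(\bx))\bu=\bff$, and \eqref{eq:principle} gives
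\begin{equation}\label{eq:ideal}
C(\ba(\bx))=\bff\T\bu=c_0-\sum_jv(x_j),\qquad \bm\ell\T\ba(\bx)=V_0+\sum_jv(x_j).
\end{equation}

Now take any equilibrium state of volume at most $V_0+1$, and collect its wire residuals in $\br$. We claim that there is an integer $A\ge1$, independent of $\Lambda$ and of the state, such that
\begin{equation}\label{eq:A}
V_0+1\le A\Lambda,\qquad \|\bb_l\|\ge1/A\ \text{ for all links},\qquad \nu\le A\|\br\|\ \text{ for all cells}.
\end{equation}
Only the last bound needs an argument. For each link, write $\bF=\omega\bb+\bF^\perp$ in \eqref{eq:wires}, with $\bF^\perp$ orthogonal to $\bb$. Then $\|\bF^\perp\|\le\|\br\|$. Since both wire areas are non-negative, $\omega$ lies within $\|\br\|/\|\bb\|$ of its interval. Equilibrium of the truss nodes gives $\mathbf B\bm\omega=\mathbf R\bm\xi+O(\|\br\|)$. By Lemma~\ref{lem:truss}(ii), each $\omega_l(\bm\xi)$ is therefore within $O(\|\br\|)$ of its interval, and Lemma~\ref{lem:truss}(iii) proves the claim. The implied constants depend only on $\mathbf B^{-1}$, the geometry of the truss and the scaling of the rows. For rational rows, $A$ is thus computable in polynomial time.

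By \eqref{eq:A}, every wire has length at least $\Lambda/A$ and area at most $A^2$. Both eigenvalues of its matrix $\bD_i$ are therefore at most $12A^7/\Lambda$. Proposition~\ref{prop:cell}(i) and \eqref{eq:wireexcess} yield
\[
\sum_i\Ex_i-\nc\Ex_0\ge\Bigl(\frac{\Lambda}{12A^7}-\nc\kappa A^2\Bigr)\|\br\|^2 .
\]
Choose $\Lambda>12\nc\kappa A^9$ so large that $V_0>0$. By \eqref{eq:principle}, every feasible design satisfies
\[
C(\ba)+\Vb\ge C(\ba)+\bm\ell\T\ba\ge c_0+V_0 ,
\]
which is the asserted bound.

If equality holds, then $\bm\ell\T\ba=\Vb$, and the minimizing state in \eqref{eq:principle} has $\br=\mathbf 0$. Hence $\bm\xi\in\Pi$, and all cells have $\nu=0$. Their values $\Ex_{\mathrm{cell}}$ are then non-negative and sum to zero. Proposition~\ref{prop:cell}(ii) and \eqref{eq:wireareas} show that $\ba=\ba(\bx)$ for some $\bx\in\mathcal X$. Formula \eqref{eq:ideal} gives both the condition $\sum_jv(x_j)=\vartheta$ and the converse.
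\end{proof}

\subsection{Universality and complexity}

We can now prescribe the optimal designs on a whole interval of volumes.

\begin{theorem}\label{th:main}
Let $S\subset[0,1]\times\R^n$ be compact and semi-algebraic, with slices $S_t=\{\bs:(t,\bs)\in S\}$. There exist a frame in the sense of Section~\ref{sec:problem}, a number $c_0$ and positive numbers $V_0,a^\circ,\varepsilon,\varepsilon'$ such that, for every $t\in[0,1]$, problem \eqref{eq:problem} with $\Vb=V_0+\varepsilon t$ has the following properties.
\begin{enumerate}
\item[(i)] $c^*\ge c_0-\varepsilon t$, with equality if and only if $S_t\ne\emptyset$.
\item[(ii)] If $S_t\neq\emptyset$, then $\ba\mapsto(a_1,\dots,a_n)$ maps $\mathcal A^*$ homeomorphically onto $a^\circ\mathbf 1+\varepsilon'S_t$.
\end{enumerate}
If $S$ is a finite union of sets given by weak polynomial inequalities with rational coefficients, then the node coordinates, sliding directions, loads and the five numbers can be taken rational.
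\end{theorem}

\begin{proof}
Every closed semi-algebraic set is a finite union of sets given by weak polynomial inequalities \citep[Theorem 2.7.2]{Bochnak_1998}. Thus $S=\{\max_i\min_jP_{ij}\ge0\}$ for finitely many polynomials $P_{ij}$ in $s_0=t,s_1,\dots,s_n$. This max-min expression can be evaluated by affine operations, squares and absolute values. Introduce a variable for each intermediate result, and express $s'=|s|$ by $s'\ge0$, $s''=s^2$ and $s''=(s')^2$.

We obtain a system of linear conditions and equations $s_k=s_j^2$ whose solution set $S'$ projects homeomorphically onto $S$. As $S'$ is compact, we may add bounds $|s_j|\le R$ with an integer $R\ge1$.

Take one cell for each variable $s_j$, two cells for each equation $s_k=s_j^2$, and one spare cell. Let $\nc$ be their number and $\varepsilon=\min\{1,\eta/(\mu^2\nc R)\}$. Define $\Pi$ by the cell constraints and the following conditions, all of which are linear in $\bm\xi$:
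\begin{enumerate}
\item[(a)] the linear conditions of the system, with $s_j$ replaced by $x_j/\varepsilon$;
\item[(b)] for each equation $s_k=s_j^2$, whose two cells are marked by primes,
\[
x'=-x_j,\qquad \hat x_j+\hat x'=2\hat x'',\qquad x''=-\varepsilon x_k;
\]
\item[(c)] the sum of $v$ over all cells equals $x_0$.
\end{enumerate}
On the arcs, $\hat x=1/(1+x)$. Since
\[
\frac1{1+x}+\frac1{1-x}=\frac2{1-x^2},
\]
the first two equations in (b) give $x''=-x_j^2$, and the third then says $s_k=s_j^2$. Hence the solutions of (a) and (b) for the non-spare cells correspond bijectively to $S'$. All their parameters have absolute value at most $\varepsilon R\le\eta$.

Condition (c) prescribes for the spare cell a value of $v$ of magnitude at most $\mu\nc\varepsilon R\le\eta/\mu$. By Proposition~\ref{prop:cell}(iii), exactly one parameter in $[-\eta,\eta]$ achieves it, and this parameter depends continuously on the others. Therefore $\bx\mapsto(x_0,\dots,x_n)/\varepsilon$ maps $\mathcal X$ homeomorphically onto $S$, and $\sum_jv(x_j)=\varepsilon s_0$ on $\mathcal X$.

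Apply Proposition~\ref{prop:frame} with $\vartheta=\varepsilon t$. As the minimum in \eqref{eq:problem} is attained, (i) follows. If $S_t\neq\emptyset$, then $\mathcal A^*=\{\ba(\bx):\bx\in\mathcal X,\ x_0=\varepsilon t\}$. Number the elements so that element $j$ is beam $1$ of the cell of $s_j$, for $j=1,\dots,n$. By Proposition~\ref{prop:cell}(iii), its area is $a^\circ+\varepsilon's_j$ with positive rational constants $a^\circ,\varepsilon'$. This proves (ii). If the $P_{ij}$ are rational, so are the rows of $\Pi$ and all data derived from them.
\end{proof}

\begin{remark}\label{rem:rotations}
The rotations need to be restrained only at the nodes of the cells. Releasing the others cannot decrease any compliance. It leaves the compliance of $\ba(\bx)$ unchanged, because the wires of this design do not bend.
\end{remark}

Recall that $\exists\R$ is the class of decision problems that reduce in polynomial time to solvability of polynomial equations and inequalities over the reals. It satisfies $\mathrm{NP}\subseteq\exists\R\subseteq\mathrm{PSPACE}$.

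\begin{theorem}\label{th:etr}
Given a frame with rational data and rational numbers $\Vb$ and $c$, it is $\exists\R$-complete to decide whether $c^*\le c$. In particular, this problem is NP-hard.
\end{theorem}

\begin{proof}
We have $c^*\le c$ exactly when some $\ba\ge\mathbf 0$ and $\bu$ satisfy $\bm\ell\T\ba\le\Vb$, $\bK(\ba)\bu=\bff$ and $\bff\T\bu\le c$. With auxiliary variables for the lengths and their inverses, this is a rational polynomial system. Hence the problem belongs to $\exists\R$.

It is $\exists\R$-hard to decide whether equations of the forms $s=1$, $s+s'=s''$ and $ss'=1$ have a common solution with all variables in $[1/2,2]$ \citep[Theorem 7]{Abrahamsen_2018}. Write $ss'=1$ as $(s+s')^2-(s-s')^2=4$ and add a variable $s_0=0$. This gives a system as in the proof of Theorem~\ref{th:main}, with $R=16$. The cell is a fixed rational object, so Lemma~\ref{lem:truss} and Proposition~\ref{prop:frame} produce the frame in polynomial time. For $\Vb=V_0$, we have $c^*\le c_0$ if and only if the system is solvable.
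\end{proof}

\begin{corollary}\label{cor:consequences}
Each of the following occurs in problem \eqref{eq:problem}.
\begin{enumerate}
\item[(i)] $\mathcal A^*$ is homeomorphic to any prescribed nonempty finite simplicial complex.
\item[(ii)] The data are rational, the minimizer is unique, and $\mathbb Q(a_1^*)$ is any prescribed real number field.
\item[(iii)] The minimizer is unique on an interval of volumes, and $\Vb\mapsto a_1^*$ is any prescribed continuous semi-algebraic function on $[0,1]$, up to affine rescaling of both axes.
\item[(iv)] The convex hull of the feasible set of \eqref{eq:pmi} is not a projection of the solution set of any linear matrix inequality.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), take $S=\{0\}\times S_0$. In (i), $S_0$ is a geometric realization of the complex. In (ii), it consists of a primitive element of the field, described by its minimal polynomial and a rational isolating interval. For (iii), let $S$ be the graph of the function.

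For (iv), let $S_0$ be a compact convex semi-algebraic set that is not such a projection; these exist by \citet{Scheiderer_2018}. The section of the convex hull by $c=c^*$ is $\operatorname{conv}\mathcal A^*\times\{c^*\}$, which projects onto $a^\circ\mathbf 1+\varepsilon'S_0$. A representation of the convex hull would therefore give one of $S_0$.
\end{proof}

\section{Termination of the hierarchy}\label{sec:termination}

By Theorem~\ref{th:main}, a finite list of extracted designs cannot describe all minimizers in general. We now turn to the most favorable case, in which the minimizer is unique.

\subsection{A sample problem with no exact relaxation}

Join a free node at the origin to clamped nodes at $(0,25)$, $(12,16)$ and $(12,9)$, so that $\bm\ell=(25,20,15)$. Apply a unit upward force at the origin, and set $\Vb=25$.

\begin{theorem}\label{th:never}
This frame has the unique minimizer $\ba^*=(1,0,0)$, with $c^*=25$, but $c^{(r)}<25$ for every $r$. Hence the optimality gap is positive at every order.
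\end{theorem}

\begin{proof}
Clearly $C(\ba^*)=25$. For a feasible $\ba$, put $m=a_2+a_3\le5/3$ and $t=3m\le5$. Test \eqref{eq:problem} with the translation $(-t,25)$ and zero rotation. The axial and bending parts of $\bu\T\bK(\ba)\bu$ satisfy
\begin{align*}
25a_1+\frac{a_2}{20}(20-0.6t)^2+\frac{a_3}{15}(15-0.8t)^2&\le\bm\ell\T\ba-3m^2,\\
\frac{12a_1^2t^2}{25^3}+\frac{12a_2^2(15+0.8t)^2}{20^3}+\frac{12a_3^2(20+0.6t)^2}{15^3}&\le2m^2 .
\end{align*}
Thus $C(\ba)\ge50-\bm\ell\T\ba+m^2$, which proves optimality and uniqueness. In particular, $\overline c>25$.

Now set $a_1=1-0.8a_2-0.6a_3$ and let $(a_2,a_3)$ range over a neighborhood of zero, including negative values. There $\bK(\ba)\succ0$, so $C=\bff\T\bK^{-1}\bff$ is smooth. With $\bu^*=(0,25,0)$ and $\br=\bff-\bK(\ba)\bu^*$,
\[
C-25=-\tfrac{27}{80}a_2^2-\tfrac{64}{45}a_3^2+\br\T\bK^{-1}\br,\qquad
\br=\bigl(-\tfrac15(3a_2+4a_3),0,0\bigr)+O(a_2^2+a_3^2).
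\]
The gradient of $C$ vanishes at zero, and its second derivative in the direction $(4,-3)$ is negative.

Suppose that a relaxation is exact. All constraints in \eqref{eq:pmi} hold strictly on some ball, and the moments of the uniform measure on that ball are strictly feasible. Semidefinite duality therefore gives $c-25\in\mathcal M$. Substitute the expression for $a_1$ and $c=C$ into this representation. Near zero, $\bG\succeq0$, the bounds on $c$ hold, the volume term vanishes, and $a_1(\overline a_1-a_1)=a_1(0.8a_2+0.6a_3)$. Consequently,
\[
C-25=\pi_1+a_2\pi_2+a_3\pi_3
\]
with smooth functions $\pi_j\ge0$ on a full neighborhood of zero.

Since $\pi_1(0)=0$, we have $\nabla\pi_1(0)=\mathbf 0$. Then $\nabla C(0)=\mathbf 0$ forces $\pi_2(0)=\pi_3(0)=0$, so $\pi_2$ and $\pi_3$ vanish to second order. The Hessian of $C$ at zero thus equals that of $\pi_1$, which is positive semidefinite. This is a contradiction.
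\end{proof}

The last step is the known obstruction caused by a failure of strict complementarity; see the example attributed to Scheiderer in \citet[Example 3.3(b)]{Nie_2014}.

\subsection{Finite termination for generic weights}

In this subsection, we admit any stiffness matrix
\begin{equation}\label{eq:generalK}
\bK(\ba)=\sum_{i=1}^{n_{\mathrm e}}\bigl(\bK_i^{(1)}a_i+\bK_i^{(2)}a_i^2+\bK_i^{(3)}a_i^3\bigr),\qquad \bK_i^{(j)}\succeq0,
\end{equation}
that is positive definite for $\ba>\mathbf 0$. This includes shells. We replace $\bm\ell$ in \eqref{eq:problem} and \eqref{eq:pmi} by a vector of weights $\bw>\mathbf 0$, keeping $\bK$ unchanged. For a frame, this amounts to bounding the mass of elements with individual densities.

We use the following result of \citet[Theorem 9.5.3]{Marshall_2008} and \citet[Theorem 3.1]{Nie_2014}. Let a polynomial $q$ be minimized subject to scalar polynomial inequalities $g_j\ge0$, one of which describes a ball. Suppose that at every global minimizer the active gradients are linearly independent, strict complementarity holds, and the second-order sufficient condition holds. Then $q-q_{\min}=\sigma_0+\sum_j\sigma_jg_j$ with sums of squares $\sigma_j$. Our use of generic smoothness is in the spirit of \citet{Bolte_2011}.

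\begin{theorem}\label{th:generic}
Fix $\bK$ as in \eqref{eq:generalK}, $\bff\neq\mathbf 0$ and $\Vb>0$. For all $\bw>\mathbf 0$ outside a semi-algebraic set of measure zero, the minimizer $\ba^*$ is unique, every relaxation of sufficiently high order is exact, and each of its solutions has $\mathcal L(\ba)=\ba^*$. The matrix $\bK(\ba^*)$ may be singular.
\end{theorem}

\begin{proof}
The optimal value $c^*(\bw)$ is semi-algebraic. Outside a closed semi-algebraic set of measure zero, it is twice continuously differentiable and the family of supports of the minimizers is locally constant. Fix $\bw$ outside this set.

\emph{Step 1: quadratic growth.} For $\theta\ge1$, we have $C(\theta\ba)\le C(\ba)/\theta$. Hence every minimizer has $\bw\T\ba=\Vb$. Also $c^*(\bw/\theta)\le c^*(\bw)/\theta$, so $\nabla c^*(\bw)\ne\mathbf 0$.

Let $\ba\ge\mathbf 0$ with $\bw\T\ba=\Vb$, and let $\by$ be the orthogonal projection of $\nabla c^*(\bw)$ onto $\ba^\perp$. Then $\ba$ is feasible for the weights $\bw+t\by$. For a small $t>0$ independent of $\ba$,
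\[
C(\ba)\ge c^*(\bw+t\by)\ge c^*(\bw)+t\|\by\|^2/2 .
\]
At a minimizer $\ba^*$, this shows that $\nabla c^*(\bw)$ is a nonzero multiple of $\ba^*$. For general $\ba$, the norm $\|\by\|$ is then proportional to the distance of $\ba^*$ from the line $\R\ba$. On the simplex $\bw\T\ba=\Vb$, this distance is at least a constant times $\|\ba-\ba^*\|$. If $\bw\T\ba=\Vb/\theta$ with $\theta>1$, we use $C(\ba)\ge\theta C(\theta\ba)\ge C(\theta\ba)+(\theta-1)c^*$. Altogether, for some $\gamma>0$,
\begin{equation}\label{eq:growth}
C(\ba)\ge c^*+\gamma\|\ba-\ba^*\|^2\quad\text{for all feasible }\ba .
\end{equation}
In particular, the minimizer is unique.

\emph{Step 2: strict multipliers.} Let $J=\{i:a_i^*=0\}$, and obtain $\bw'$ by slightly decreasing $w_i$ for all $i\in J$. The minimizer for $\bw'$ also vanishes on $J$, so it is feasible for $\bw$. Therefore $\ba^*$ is optimal for $\bw'$ as well.

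Let $\mathcal N$ be the set of $\bw'$-feasible designs with $\ba\ge\frac34\ba^*$, and let $\widetilde\bK$ be the linearization of $\bK$ at $\ba^*$. By \eqref{eq:generalK}, $\frac14\bK(\ba^*)\preceq\widetilde\bK(\ba)\preceq\bK(\ba)$ on $\mathcal N$. The function $\Phi(\ba,\bu)=2\bff\T\bu-\bu\T\widetilde\bK(\ba)\bu$ is thus affine in $\ba$ and concave in $\bu$, and $\sup_\bu\Phi(\ba,\bu)\ge C(\ba)$ with equality at $\ba^*$. The minimax theorem gives
\[
\sup_{\bu}\min_{\ba\in\mathcal N}\Phi(\ba,\bu)=\min_{\ba\in\mathcal N}\sup_{\bu}\Phi(\ba,\bu)=c^* .
\]
The outer supremum is attained. Indeed, the kernel of $\widetilde\bK$ at a relative interior point of $\mathcal N$ lies in its kernel at every point of $\mathcal N$, and is therefore orthogonal to $\bff$. The inner minimum is constant along this kernel and tends to $-\infty$ at infinity on its orthogonal complement.

Let $\bu^*$ be a maximizer. Since $\Phi(\ba^*,\bu^*)\ge c^*$, we have $\bK(\ba^*)\bu^*=\bff$. Moreover, $\ba^*$ maximizes $\sum_ie_ia_i$ on $\mathcal N$, where $e_i=(\bu^*)\T\partial_i\bK(\ba^*)\bu^*$. Hence there is $\lambda$ with
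\begin{equation}\label{eq:strict}
e_i=\lambda w_i\ \ (i\notin J),\qquad e_i\le\lambda w_i'<\lambda w_i\ \ (i\in J).
\end{equation}
Here $\lambda>0$, because $\lambda\Vb=\sum_ie_ia_i^*\ge c^*$.

\emph{Step 3: a scalar model.} Near $\ba^*$ on the face $\{a_i=0,\ i\in J\}$, the kernel of $\bK(\ba)$ is constant. Thus $\bK(\ba)\bu=\bff$ has a smooth solution there that equals $\bu^*$ at $\ba^*$. Let $\hat\bu(\ba)$ be its first-order Taylor polynomial, taken independent of $a_i$ for $i\in J$, and put
\[
P(\ba)=2\bff\T\hat\bu(\ba)-\hat\bu(\ba)\T\bK(\ba)\hat\bu(\ba).
\]
Then $c-P=\mathbf q\T\bG\mathbf q\in\mathcal M$ for $\mathbf q=(1,\hat\bu)$. Further, $\partial_iP(\ba^*)=-e_i$ for all $i$, and $C-P=O(\|\ba-\ba^*\|^4)$ on the face.

Write $\bx=(\ba,c)$ and $\bx^*=(\ba^*,c^*)$. Consider minimizing $q=c-\gamma'\|\bx-\bx^*\|^2$ subject to
\begin{equation}\label{eq:model}
c-P(\ba)\ge0,\qquad \ba\ge\mathbf 0,\qquad \Vb-\bw\T\ba\ge0,\qquad R^2-\|\bx\|^2\ge0 .
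\end{equation}
For large $R$, the last constraint is inactive at $\bx^*$, and the quadratic bounds in \eqref{eq:scalar} show that all these polynomials belong to $\mathcal M$. The active gradients at $\bx^*$ are independent because $\ba^*\ne\mathbf 0$. Strict complementarity follows from \eqref{eq:strict}. For small $\gamma'>0$, the second-order condition follows from \eqref{eq:growth}. Hence $\bx^*$ is the only minimizer within some open neighborhood $U$.

\emph{Step 4: removing the other points.} By \eqref{eq:growth}, we may have chosen $\gamma'$ so small that $q>c^*$ at every point $\bx\ne\bx^*$ satisfying \eqref{eq:model} and $\bG\succeq0$. The points outside $U$ that satisfy \eqref{eq:model} and $q\le c^*$ therefore form a compact set on which $\bG\not\succeq0$. Finitely many inequalities $\by\T\bG\by+\delta\ge0$, with constant vectors $\by$ and $\delta>0$, remove this set. They belong to $\mathcal M$ and are inactive at $\bx^*$.

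After adding them to \eqref{eq:model}, the point $\bx^*$ is the unique global minimizer of $q$. The result of Marshall and Nie gives
\[
c-c^*-\gamma'\|\bx-\bx^*\|^2\in\mathcal M .
\]
For large $r$, every feasible functional thus satisfies $\mathcal L(c)\ge c^*+\gamma'\mathcal L(\|\bx-\bx^*\|^2)\ge c^*+\gamma'\|\mathcal L(\bx)-\bx^*\|^2$. Evaluation at $\bx^*$ is feasible and has value $c^*$, which completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Adding bending stiffness to the single-load truss problem turns a linear program into an $\exists\R$-complete problem. Up to homeomorphism, the sets of optimal plane frames with $I=a^2$ are exactly the nonempty compact semi-algebraic sets. Any method that decides optimal compliance exactly on all these ground structures also decides arbitrary polynomial systems, with polynomial overhead.

For the moment-sum-of-squares hierarchy, uniqueness of the minimizer does not imply termination. Under one fixed load case and without design-independent stiffness, both properties nevertheless hold for almost all element weights. This agrees with the finite convergence observed by \citet{Tyburec_2020}.

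Several questions remain open. Our frames contain very long overlapping elements, and we do not know whether universality persists on regular grids. The tuned beam relies on the quadratic law $I=a^2$, so the cubic law and shells would need a different cell. Theorem~\ref{th:etr} concerns exact optimality and does not address approximation within a fixed tolerance. Finally, Theorem~\ref{th:generic} gives no bound on the order at which the hierarchy terminates.

\end{document}
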